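# Exponential Convergence Time and PSPACE-Completeness of Loyal Best Response Dynamics for Network Formation under Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The network formation game with attack and immunization of Goyal et al. is unusually tractable: Friedrich et al. showed that best responses can be computed, and equilibria recognized, in polynomial time. They also observed fast convergence in simulations where the players best respond in a fixed cyclic order.

We prove that in the worst case this tractability ends with the single move. We assume *loyal* tie-breaking, i.e. a player links to a new partner only if no best response is available among her former partners. For every fixed edge price $\alpha>0$ and immunization price $\beta>1$, and for both the maximum carnage and the random attack adversary, we construct an initial network and an order on $n$ players for which the dynamics converge only after $2^{\Omega(\sqrt n)}$ rounds. Deciding whether they converge at all is PSPACE-complete. For a suitable $\alpha=\Theta(1/n)$ the lower bound becomes $2^{\Omega(n)}$. Every strategy change in our constructions is a strict improvement.

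## 1 Introduction

Networks like the Internet have no designer. Their participants choose their own connections and their own protection against failures and malicious software. Strategic network formation [4, 7] models these choices as a game and takes its Nash equilibria as predictions. Such a prediction is convincing only if the players can get there.

For the model of Goyal et al. [11], in which an attack spreads among players who have not paid for immunization, there is reason for optimism. Friedrich et al. [10] gave a polynomial time best response algorithm. They argued that this permits large scale prediction by simulation, and that it makes it plausible for computationally bounded players to end up at or near an equilibrium. Their experiments, in which every player best responds once per round in a fixed order, converged quickly.

We ask whether their algorithm can be strengthened to a polynomial bound on the length of converging runs, or at least to an efficient method for predicting the outcome. Under a natural way of breaking ties the first is impossible, and so is the second unless P = PSPACE.

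### 1.1 Related Work

The closest work is [10, 11]. The algorithm of [10] handles the maximum carnage and the random attack adversary. Àlvarez & Messegué [2] obtained a polynomial algorithm for the maximum disruption adversary on connected networks, and Doubez et al. [6] proved tight welfare bounds for non-trivial equilibria.

Less is known about the dynamics. Goyal et al. [11] give a best response cycle which, like our construction, depends on how ties are broken. Chen et al. [5] describe convergence in this model as open. Kawald & Lenzner [12] found best response cycles in distance-based network creation games. A cycle says nothing about the length of converging runs or the difficulty of predicting them, and we know of no earlier superpolynomial lower bound or hardness result for these questions in the model of [11].

Exponentially long best response sequences are known for congestion games [1, 9] and for network design with cost sharing [3]. Fabrikant & Papadimitriou [8] proved PSPACE-completeness results for game dynamics. We share with these works the idea of letting the players carry out a computation. Their constructions can use individual strategy sets, costs or preferences, whereas here all players are alike and everybody may link to everybody at one price. Our modules pass around a single control signal, an idea from asynchronous circuit design [13].

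### 1.2 Our Contribution

We show that loyal best response dynamics with a fixed order can execute programs encoded in the initial network and the order. For fixed $\beta>1$, and $\alpha$ between a large multiple of $1/n$ and any constant, this yields converging runs of $2^{\Omega(\sqrt{n/\alpha})}$ rounds as well as runs that never converge (Theorem 1). For fixed prices $\alpha>0$ and $\beta>1$, deciding convergence is PSPACE-complete (Theorem 2). Both results hold for both adversaries of [10] and include the prices $\alpha=\beta=2$ used in its experiments.

Every move in our runs gains at least $3\alpha/4$, so the results are not caused by idle or negligible moves. Loyalty can be replaced by an arbitrarily small surcharge on new partners, which makes all best responses in the run unique. The instances are worst-case instances with very large constants, and they do not contradict the experiments of [10] on random networks.

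### 1.3 Organization of the Paper

Section 2 defines the game and the dynamics. Section 3 first derives the theorems from two lemmas and then supplies the gadgets and proofs behind them. The adversary matters in only one step, which Section 3 proves for maximum carnage and Section 4 for random attack. Section 5 lists open problems.

## 2 Model

Each of $n$ players $p$ chooses a strategy $(x_p,y_p)$. The set $x_p$ contains her *partners*, to each of whom she buys an undirected edge at price $\alpha$. She *owns* these edges. If two players buy an edge to each other, both pay. If $y_p=1$, she is *immunized* at price $\beta$, and otherwise she is *vulnerable*. The components of the subgraph induced by the set $\mathcal U$ of vulnerable players are the *vulnerable regions*.

The adversary attacks one vulnerable player, if there is one, and destroys her region. The *maximum carnage* adversary chooses uniformly among the players in regions of maximum size. The *random attack* adversary chooses uniformly from $\mathcal U$. The utility of $p$ is the expected size of her component after the attack, which is zero if she is destroyed, minus $\alpha|x_p|+\beta y_p$. A *best response* maximizes her utility given the other strategies. In a *Nash equilibrium* everybody plays a best response.

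An *instance* consists of an initial strategy profile and an order of the players. In each *round* of a *run*, every player has one *turn*, in this order, at which she adopts a best response. The run *converges* if it reaches a Nash equilibrium.

The *former partners* of a player are all partners she has had so far, including her initial and present ones. A run is *loyal* if, whenever some best response uses only former partners, the player chooses such a best response.

Our runs have a stronger property. A run is *forced* if at every turn exactly one best response uses only initial partners, and this one is chosen. By induction, a forced run is the only loyal run of its instance. It is also the only run, regardless of tie-breaking, if edges to non-initial partners cost $\alpha+\varepsilon$ for any $\varepsilon>0$.

## 3 The Lower Bound Construction

Throughout, $\bar\alpha>0$ and $\beta>1$ are constants and $0<\alpha\le\bar\alpha$.

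### 3.1 Key Observations

Our network consists of a hub, to which most players are attached, and of long paths hanging from it.

**Observation 1:** A player will pay for an edge that prevents her own separation from the hub, but not for one that only protects a small group elsewhere. She therefore drops her edge once somebody else's edge protects her, even if this exposes her partner.

**Observation 2:** Suppose two players on one path become exposed and the one nearer to the hub moves first. Both buy an edge, and the second edge makes the first one superfluous. The first edge is thus a pulse lasting exactly one round.

**Observation 3:** Two paths whose ends are joined by an edge store a bit, namely which end pays.

We use pulses to read and write such bits. The main difficulty is that all other players also take turns, and none of them may have a profitable deviation while the computation is running.

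### 3.2 Main Construction

A *loop program* is an acyclic flowchart with one entry, over Boolean variables that are initially $0$. Its commands are assignments of a constant to a variable, two-way branches on a variable, `halt`, and one command `repeat`, which returns to the entry. Its *size* is the number of commands plus the number of pairs of an assignment and a branch on the same variable.

We translate loop programs into a form that suits the game. A *latch program* has bits $L_1,\dots,L_r$, called *latches*, and three kinds of instructions. Every latch and every write has a *successor* instruction.

- $\mathrm{write}(L_i,\sigma)$, with $i\ge2$, sets $L_i$ to $\sigma\in\{0,1\}$ and continues with its successor.
- $\mathrm{test}(\mathcal L)$ names at most two latches. If $\mathcal L=\emptyset$, the program halts. Otherwise exactly one latch of $\mathcal L$ must have value $1$ whenever the test is executed. That latch is set to $0$, and the program continues with the successor of that latch.
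- The unique *restart* instruction continues with a designated write, the *start*.

Execution begins at the start, with $L_1=1$ and all other latches $0$. We require the *forward condition*: the successor of $L_i$, and of any write to $L_i$, is a test, the restart, or a write to some $L_j$ with $j>i$. Moreover, the successor of a latch is never a test of that latch.

**Lemma 1.** *A loop program of size $s$ can be translated in polynomial time into a latch program with $O(s)$ latches and instructions. The translation executes at least one instruction per pass through the flowchart and halts if and only if the loop program does. For each variable on which the loop program branches, a designated latch then holds its final value.*

**Lemma 2.** *There is a constant $C=C(\bar\alpha,\beta)$ with the following property. Consider a latch program with $N$ latches and instructions in total, and let $\alpha n\ge C$ and $n\ge C\alpha N^2$. Then there is an instance with $n$ players that has, against either adversary, a forced run such that:*

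1. *Every strategy change increases the utility of the moving player by at least $3\alpha/4$.*
2. *The run converges if and only if the program halts.*
3. *If the program halts after $K$ instructions, no equilibrium occurs in the first $K$ rounds. For each latch, a designated player owns an edge in the equilibrium reached if and only if the latch has final value $1$.*

*For fixed rational $\alpha$ and $\beta$, the instance is computable in time polynomial in $n$.*

### 3.3 Convergence Time and Hardness of Prediction

We first show how the two lemmas give our results.

**Theorem 1.** *For all $\bar\alpha>0$ and $\beta>1$ there is $\gamma>0$ such that the following holds for both adversaries whenever $1/(\gamma n)\le\alpha\le\bar\alpha$. There is an instance with $n$ players whose unique loyal run converges, but only after more than $2^{\gamma\sqrt{n/\alpha}}$ rounds. There is also one whose unique loyal run never converges. Both runs are forced, and each strategy change in them gains at least $3\alpha/4$.*

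*Proof.* Consider a binary counter on variables $z_1,\dots,z_q$. For $i=1,\dots,q$ it branches on $z_i$. If $z_i=0$, it sets $z_i:=1$ and repeats. Otherwise it sets $z_i:=0$ and proceeds to $i+1$, or halts if $i=q$. This loop program has size $O(q)$ and halts in pass $2^q$.

By Lemma 1 there is a constant $\eta>0$ such that the translation satisfies $n\ge C\alpha N^2$ for $q=\lfloor\eta\sqrt{n/\alpha}\rfloor$, provided $q\ge1$. We have $\alpha n\ge1/\gamma$ and hence $\sqrt{n/\alpha}\ge1/(\bar\alpha\sqrt\gamma)$. For small enough $\gamma$ it follows that $\alpha n\ge C$ and $q\ge\gamma\sqrt{n/\alpha}$, so Lemma 2 gives the first instance. For the second, use the program consisting only of `repeat`. ∎

**Theorem 2.** *Fix rational $\alpha>0$ and $\beta>1$ and either adversary. Deciding whether a given instance has a converging loyal run is PSPACE-complete. Hardness holds for instances with a forced run, and hence for every loyal tie-breaking rule. Even if the forced run is promised to converge, it is PSPACE-hard to decide whether a given player owns an edge in the equilibrium reached.*

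*Proof.* A nondeterministic algorithm can follow a loyal run by storing the profile, the sets of former partners and whose turn it is. It finds best responses by enumeration. This takes polynomial space, and NPSPACE = PSPACE [14].

For hardness, take a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space, and an input. Use indicator variables for its state, head position and tape contents, and negate those that are initially $1$. In one pass, a tree of branches of polynomial size determines the state, the head position and the scanned symbol. Assignments then perform one step, and the program repeats. Let it halt in the accepting state and repeat without change in the rejecting state. Lemmas 1 and 2, with $n=\Theta(N^2)$, complete the reduction.

For the last claim, let the program instead store the machine's answer in a variable, branch on it, and halt in both cases. ∎

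### 3.4 Translating Loop Programs

*Proof of Lemma 1.* We first ignore the forward condition. Each branch $i$ gets two latches $F_{i,0},F_{i,1}$. Between commands, $F_{i,\sigma}$ will be $1$ exactly if the variable of the branch has value $\sigma$. An assignment becomes a sequence of writes updating both latches of every branch on its variable. Branch $i$ becomes $\mathrm{test}(\{F_{i,0},F_{i,1}\})$. The successor of $F_{i,\sigma}$ is a write that restores it to $1$ and continues with outcome $\sigma$ of the branch. The command `halt` becomes $\mathrm{test}(\emptyset)$.

For the initialization we add latches $L_1$ and $L'$ and a new entry $E=\mathrm{test}(\{L_1,L'\})$. From $L_1$ the program assigns $0$ to all variables and goes to the old entry. From $L'$ it goes there directly. The command `repeat` becomes $\mathrm{write}(L',1)$ followed by the restart. Thus $E$ finds $L_1$ set in the first pass and $L'$ set in all later passes. No instruction is executed twice in one pass.

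Now we enforce the forward condition. For every instruction $I$ created so far, add a latch $J_I$ with successor $I$ and the instructions $\mathrm{write}(J_I,1)$ and $\mathrm{test}(\{J_I\})$. Wherever $I$ was previously a successor, replace it by $\mathrm{test}(\{J_I\})$. Number the latches so that $L_1$ comes first, then the $J_I$, then the rest. Chain the new writes in the order of their latches. The first is the start, and the last continues with $\mathrm{test}(\{J_E\})$.

Each pass first sets every $J_I$ and then tests it at most once, so all tests behave as required. The conditions on successors hold by construction, and there are $O(s)$ latches and instructions. ∎

### 3.5 Towers

Set $\rho=10^4$, $c=\lceil3\bar\alpha+\beta\rceil+1$ and $D=\lceil6\bar\alpha\rceil$. For $\ell=1,\dots,4$ let

$$
\lambda=\left\lfloor\sqrt{\frac{\alpha n}{(c+3)\rho^7}}\right\rfloor,\qquad
k_\ell=\rho^{\ell-1}\lambda,\qquad
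W_\ell=\rho^{4-\ell}\left\lceil\frac{6\alpha n}{k_4}\right\rceil .
$$

A *leaf* of a player is a vulnerable player who owns an edge to her and has no other edge. A *segment* of level $\ell$ is a path

$$w_0,\ v_1,\ w_1,\ \dots,\ v_{k_\ell},\ w_{k_\ell}$$

with vulnerable $v_j$ and immunized $w_j$, together with leaves. The node $w_0$ has $2W_\ell$ leaves, $w_D$ has $W_\ell$ leaves, and every other $w_j$ has $c$ leaves.

A *tower* $T$ joins four segments, of levels 1 to 4 from top to bottom, into one path. Its last path node is its *base* $b(T)$. Every other path node owns the edge to the next path node. The nodes *below* a path node are the later path nodes and their leaves.

The network consists of $m$ towers and an immunized *hub* $h$, who owns an edge to the first node of each tower. All remaining players are leaves of $h$. We assume that

$$\lambda\ge\rho D\quad\text{and}\quad h\text{ has at least }\max\{3/4,\,1/\beta\}\cdot n\text{ leaves}, \tag{1}$$

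which we verify in Section 3.8. Let $\tau=|\mathcal U|$ and $A=\alpha\tau$, so that $\frac34\alpha n\le A\le\alpha n$. Let $\Phi$ be the sum, over the vulnerable path nodes $t$ of one tower, of the number of nodes below $t$.

**Lemma 3.**

*(a) Fewer than $2W_\ell$ nodes lie below any vulnerable path node of level $\ell$. A tower has at most $28\alpha n/\lambda$ nodes, and $W_\ell\ge c$.*

*(b) $\Phi\le A/20$.*

*(c) $(k_\ell-D)W_\ell\ge3A$ and $Dn/2\ge3A$.*

*Proof.* We have $(c+3)\rho k_4^2\le\alpha n$. Hence $H=k_\ell W_\ell$, which does not depend on $\ell$, lies in $[6\alpha n,7\alpha n]$, and $(c+3)k_\ell\le W_\ell/\rho$. In particular $W_\ell\ge c$.

Apart from the $3W_\ell$ leaves of $w_0$ and $w_D$, a segment has at most $(c+3)k_\ell\le W_\ell/\rho$ nodes. By downward induction, segments $\ell,\dots,4$ together have at most $3W_\ell+5W_\ell/\rho\le4W_\ell$ nodes. So a tower has at most $4H/\lambda$ nodes. Below $v_j$ there are at most $W_\ell+5W_\ell/\rho$ nodes if $j\le D$, and at most $5W_\ell/\rho$ if $j>D$. This proves (a).

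Since $D\le k_\ell/\rho$, one segment contributes at most $2DW_\ell+5H/\rho\le7H/\rho$ to $\Phi$. Thus $\Phi\le196\alpha n/\rho\le A/20$. Finally, $(k_\ell-D)W_\ell\ge H/2\ge3A$ and $Dn/2\ge3\bar\alpha n\ge3A$. ∎

#### 3.5.1 Links and Configurations

Every base is a *mover* of level 4. We may also declare the last node of segment $\ell\le3$ to be a mover of level $\ell$, and such a mover is called a *sender*. Each mover has one *target*, which is $h$ or the base of another tower. Her *link* is the edge to her target, and it is *on* if she buys it. A *configuration* is the profile described above with some set of links switched on.

**The initial profile has all links on.** So each target is an initial partner of its mover.

In a configuration, the *cover level* of a tower is 4 if a link pointing to its base is on. Otherwise it is the largest level of a mover in the tower whose link is on, or 0 if there is none. A tower is *covered* if its cover level is 4, *open* otherwise, and *bare* if its cover level is 0. Two towers form a *resting pair* if exactly one link that is on touches either of them, and this link joins their bases.

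An attack on a path node $t$ of level $\ell$ separates nobody from $h$ if the cover level of its tower is at least $\ell$. Indeed, a link then joins the part below $t$ to $h$ or to an undamaged tower. Otherwise the attack separates exactly the nodes below $t$.

### 3.6 Best Responses in a Configuration

Call a strategy *normal* if it keeps the player's immunization status and has only immunized partners. The next lemma is the only place where the two adversaries differ. Its first part adapts an exchange argument from [10, Lemma 5].

**Lemma 4.** *Let $p$ be a player in a configuration.*

*(a) For each strategy that keeps her immunization status, some normal strategy is at least as good.*

*(b) If $p$ is vulnerable, each strategy with immunization is strictly worse than some normal strategy.*

*(c) If $p$ is immunized and has $e$ leaves, each strategy without immunization has utility at most $n-e-1$.*

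*Proof for maximum carnage.* In a configuration no two vulnerable players are adjacent, and each vulnerable player $v$ owns an edge to an immunized player $w(v)$. Replace each vulnerable partner $v$ of $p$ by $w(v)$, or delete it if $w(v)=p$. This does not raise her expenses.

If the strategy includes immunization, the attack distribution is unchanged, and $p$ still reaches $v$ whenever $v$ survives. If $p$ is and stays vulnerable, a vulnerable partner would put her in the unique largest region, so she would be destroyed with certainty. In both cases the replacement does not hurt. This proves (a).

For (b), make the same replacement. Let $S\le(\tau-1)(n-1)$ be the sum of the sizes of her components after the attacks on $\mathcal U\setminus\{p\}$. Her expected component size is $S/(\tau-1)$ with immunization and $S/\tau$ without. The difference is at most $(n-1)/\tau<\beta$, by (1).

In (c), the region of $p$ is the unique largest one, so her utility is at most $0$. ∎

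Under a normal strategy all regions are singletons, and both adversaries attack uniformly. The *loss* of $p$ is the number of surviving nodes she cannot reach, summed over the attacks on $\mathcal U\setminus\{p\}$. Her *cost* is her loss plus $A|x_p|$. On normal strategies, her utility is a constant minus $\text{cost}/\tau$.

Now consider the turn of $p$ in a configuration $\kappa$ with at most three open towers. Let $\kappa^-$ be $\kappa$ with the link of $p$ off, and let $\kappa^-=\kappa$ if $p$ is no mover. The turn is *admissible* in the following four cases, each of which has a *prescribed* strategy.

| Case | Player | Condition | Prescribed |
|---|---|---|---|
| A | mover in tower $T$ | $T$ is covered in $\kappa^-$. | link off |
| B | mover of level $\ell$ in $T$ | In $\kappa^-$, the cover level of $T$ is less than $\ell$, and either all other towers are covered or her target is the base of a bare tower. | link on |
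| C | any other player in $T$ | All towers are covered, or $T$ is in a resting pair. | no change |
| D | $h$ or a leaf of $h$ | Every tower is covered or bare. | no change |

**Lemma 5.** *At an admissible turn, the prescribed strategy is a best response, and no other best response uses only initial partners. If it differs from the current strategy, it gains at least $3\alpha/4$.*

*Proof.* Let the prescribed strategy have $d$ edges. It leaves at most four towers open, and no attack that $p$ survives separates her from $h$. By Lemma 3(b), its cost is at most $(d+\frac14)A$.

If $p$ is immunized, its utility is therefore at least $n-1-(d+1)\alpha-\beta$. This exceeds the bound of Lemma 4(c). For $p\ne h$ this is because $d\le2$ and $e\ge c$. For $p=h$ it is because $d=m$ and $e\ge3n/4\ge3mc$, as every tower has at least $c$ nodes.

By Lemma 4 it now suffices to prove the following for normal strategies:

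1. A strategy with fewer than $d$ edges costs at least $(d+1)A$.
2. A strategy with $d$ edges costs at least as much as the prescribed one. If it is a different strategy using only initial partners, it costs at least $(d+1)A$.

Strategies with more than $d$ edges trivially cost at least $(d+1)A$, and a cost difference of $3A/4$ is a utility difference of $3\alpha/4$. The second sentence of claim 2 only concerns a sender in Case A, since in all other situations $p$ has exactly $d$ initial partners or $d=0$.

Fix a normal strategy of $p$. For a tower $T'$, let $\Lambda(T')$ be the number of surviving nodes not connected to $h$, summed over the attacks on path nodes of $T'$ other than $p$. The component of $h$ always has more than $n/2$ nodes and is thus the largest. Hence the loss is at least $\sum_{T'}\Lambda(T')$, with equality for the prescribed strategy. We use four facts.

- **(F1)** If $D$ different attacks separate $p$ from $h$, her loss is at least $Dn/2\ge3A$.
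- **(F2)** If each of $v_{D+1},\dots,v_{k_\ell}$ in some segment separates $w_D$ from $h$, these attacks contribute at least $(k_\ell-D)W_\ell\ge3A$.
- **(F3)** If $T'$ contains neither $p$ nor a partner of $p$, then $\Lambda(T')$ is at least its value in $\kappa^-$, because the parts cut off in $\kappa^-$ receive no new edge.
- **(F4)** Let $Z$ consist of segments $\ell,\dots,4$ of a tower, and suppose only one edge leaves $Z$, at an immunized node $z\in Z$. Then an attack on a path node $t\in Z$ separates at least as many nodes from $h$ as lie below $t$. This is clear if $z$ is above $t$. Otherwise the $2W_\ell$ leaves of the first node of $Z$ are separated, and Lemma 3(a) applies.

**Case A.** If $p$ is a base, then $d=0$ and there is nothing to show. If she is a sender, then $d=1$. Unless she buys an edge into the next segment, (F2) applies to that segment. This covers the empty strategy and the strategy consisting of her link alone. If her single edge enters the next segment, (F3) applies to all other towers. Since the prescribed strategy has $\Lambda(T)=0$, it is at least as good.

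**Case B.** Let $Z$ consist of the segments below $p$. Then $d=2$ if $Z\neq\emptyset$, and $d=1$ otherwise. No link touches $Z$. If $p$ has no partner outside $Z$, then (F1) applies to the vulnerable path nodes of her own segment. If $Z\ne\emptyset$ and she has no partner in $Z$, then (F2) applies to the next segment. This proves claim 1.

For claim 2 it leaves strategies with exactly one partner outside $Z$ and, if $Z\ne\emptyset$, exactly one in $Z$. By (F4), the prescribed strategy minimizes $\Lambda(T)$ among these. By (F3), the sum of $\Lambda$ over the other towers is at least its value in $\kappa^-$ minus $\Phi$, and it is also at least $0$. The prescribed strategy attains the first bound if the target lies in a bare tower, and the second if all other towers are covered.

**Leaves in Cases C and D.** Here $d=1$. Without an edge, (F1) applies. With one edge, $p$ has degree one and connects nobody else to $h$, so no $\Lambda(T')$ decreases.

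**Path nodes in Case C.** Again $d=1$. Consider the segment containing the next path node after $p$, and suppose $p$ buys no edge. If $p$ lies above the node $w_D$ of this segment, (F2) applies. Otherwise each of $v_1,\dots,v_D$ separates $p$ from $h$, and (F1) applies.

Now suppose she buys one edge. If it does not enter an open tower, (F3) applies to all open towers and she gains nothing. If it enters an open tower, the value of $\Lambda$ on that tower falls by at most $\Phi$, and (F3) applies to the other open towers. But since an open tower exists, $T$ forms a resting pair with some $T'$. The part of $T$ below $p$ is now attached only to $b(T')$, so $\Lambda(T')$ rises from $0$ to at least $\Phi$. Again she gains nothing.

**The hub in Case D.** Here $d=m$. If $h$ buys $e_T$ edges into tower $T$, her cost is at least $\sum_T(Ae_T+\Lambda(T))$. Under the prescribed strategy, a covered tower contributes $A$ and a bare tower contributes $A+\Phi$. No choice with $e_T=1$ contributes less, by (F4) in the bare case. A tower with $e_T\ge2$ contributes at least $2A$, and one with $e_T=0$ at least $3A$ by (F2). Both claims follow. ∎

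### 3.7 Executing a Latch Program

#### 3.7.1 Units and the Order of Turns

Each instruction and each latch is represented by a *unit* of two towers.

The unit of an instruction $I$ is its *relay*, with towers $R_I$ and $X_I$. The target of $b(R_I)$ is $b(X_I)$, and the target of $b(X_I)$ is $h$. The tower $R_I$ has one sender for each of the following targets:

- $b(P_L)$, $b(Q_L)$ and $b(R_{I'})$, if $I$ writes to $L$ and has successor $I'$;
- $b(P_L)$ for each $L\in\mathcal L$, if $I=\mathrm{test}(\mathcal L)$;
- $b(R_{\rm start})$, if $I$ is the restart.

Here $P_L$ and $Q_L$ are the towers of the latch $L$. Their bases are each other's targets. The tower $Q_L$ has one sender, whose target is $b(R_{I'})$ for the successor $I'$ of $L$.

Finally, $X_{\rm restart}$ has three senders, the *starters*, with targets $b(P_{L_1})$, $b(Q_{L_1})$ and $b(R_{\rm start})$. There are no other senders.

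The order of turns is composed of blocks.

- The block of a relay consists of the senders of $R$ from top to bottom, $b(R)$, $b(X)$, the starters if there are any, and the non-movers of both towers.
- The block of a latch $L$ consists of the blocks of all writes of $1$ to $L$, then $b(P_L)$, the sender of $Q_L$, the blocks of all writes of $0$ to $L$, then $b(Q_L)$, and the non-movers of both towers.
- A round consists of the blocks of $L_1,\dots,L_r$, the blocks of the tests, the block of the restart, and finally $h$ and its leaves.

Every player occurs exactly once.

A unit is *at rest* if its towers form a resting pair. A resting latch has value $1$ if $b(P)$ owns the link, and $0$ if $b(Q)$ does. An instruction $I$ is *ready* if the link of $b(X_I)$ is on, no other link touching its relay is on, all other units are at rest, and the block of $I$ is not in progress. Then $R_I$ is bare and all other towers are covered.

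#### 3.7.2 Correctness of the Execution

We follow the prescribed strategies and check that all turns are admissible. The descriptions below show that at most three towers are ever open. A cover level strictly between 0 and 4 will occur only between the turn of a sender and the turn of her base, so Case D holds at the end of every round. Four patterns recur.

**Rest.** The turns of a resting unit are admissible and change nothing. The owner of the link is in Case B with a bare target, the other movers are in Case A, and the non-movers are in Case C. We will not mention these turns again.

**Arming.** Suppose all towers are covered and a relay would be at rest but for one link pointing to $b(R)$. In its block the senders stay off and $b(R)$ switches off (A). Now $X$ is the only open tower, so $b(X)$ switches on (B). The remaining players of the block find all towers covered (A or C).

**Firing.** Suppose $I$ is ready. Nothing changes until its block begins. Then the senders of $R_I$ and $b(R_I)$ switch on one after the other, since each finds a cover level less than her own level and all other towers covered (B). Next $b(X_I)$ switches off (A). The remaining players of the block find all towers covered (A or C).

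**Release.** One round after firing, the senders of $R_I$ switch off, because the link of $b(R_I)$ is still on (A).

**Lemma 6.** *All turns up to and including the first turn of round 2 are admissible. After them the start is ready, $L_1$ has value $1$, and all other latches have value $0$.*

*Proof.* Initially all links are on. We check along the order that all towers stay covered until the starters move, which settles the non-movers up to that point (C).

Every sender other than a starter moves before her base, and so switches off (A). By the forward condition, when the block of a relay other than the start begins, all senders pointing to it have already switched off. Thus $b(R)$ stays on (B), as $X$ is still covered by its own link, and then $b(X)$ switches off (A). In the relay of the start, a starter still points to $b(R)$. So $b(R)$ switches off (A) and $b(X)$ stays on (B).

In each latch, $b(P)$ switches off, because $b(Q)$ points to her (A). In $L_1$, also $b(Q)$ switches off (A), and the starters cover both towers. In every other latch, no link pointing to $b(Q)$ is on at her turn. Without her link, either $P$ is bare or all towers other than $Q$ are covered. So she stays on (B).

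At last the starters switch off (A). Now $P_{L_1}$, $Q_{L_1}$ and $R_{\rm start}$ are bare, and all units other than $L_1$ and the start are at rest. There are no writes to $L_1$, so round 2 begins with $b(P_{L_1})$. Her target lies in a bare tower, and she switches on (B). ∎

**Lemma 7.** *Suppose $I$ is ready and the latches have the values they have before some execution of $I$ in the program. If $I$ halts, then after its firing all units are at rest. Otherwise admissible turns lead to a state in which the latches are updated correctly and the next instruction $I'$ is ready. It fires in a later round than $I$.*

*Proof.* First $I$ fires. A halting instruction has no senders, so its relay is then at rest. Three cases remain.

**Case 1: $I$ is the restart.** Its sender points to the start, which is armed in the next round. Later in that round $I$ releases, and the start is ready.

**Case 2: $I=\mathrm{write}(L,\sigma)$.** The senders of $I$ cover $P_L$, $Q_L$ and $R_{I'}$. Before the next block of $I$, every player outside its relay has one turn. All movers of $L$ switch off or stay off (A), and $I'$ is armed. Except inside the block of $I'$, all towers are covered, so the non-movers of $L$ are in Case C.

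Then $I$ releases and is at rest. Exactly $P_L$, $Q_L$ and $R_{I'}$ are open, and they are bare. By the position of $I$, the next player of $P_L\cup Q_L$ to move is $b(P_L)$ if $\sigma=1$, and $b(Q_L)$ if $\sigma=0$. Until then only resting relays move, since $I'$ lies outside the block of $L$. This base has a target in a bare tower and switches on (B). Now $L$ is at rest with value $\sigma$, and $I'$ is ready.

**Case 3: $I=\mathrm{test}(\mathcal L)$ with $\mathcal L\ne\emptyset$.** Let $I$ fire in round $t$. Its senders cover the tower $P$ of each latch in $\mathcal L$ throughout the latch blocks of round $t+1$.

In a latch of $\mathcal L$ with value $0$, both $b(P)$ and the sender stay off (A). Without the link of $b(Q)$, the only open tower is $Q$, so she stays on (B). The non-movers find all towers covered (C).

In the latch $L\in\mathcal L$ with value $1$, the base $b(P_L)$ switches off (A), which leaves $Q_L$ as the only open tower. Its sender switches on (B) and points to $b(R_{I'})$. The writes of $0$ to $L$ are at rest, as $I'$ is not among them. Then $b(Q_L)$ switches on (B), and the non-movers find all towers covered (C).

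By the forward condition, $I'$ is armed later in round $t+1$. This opens a tower only within the block of $I'$, so it does not affect the other latch. In the same round $I\ne I'$ releases. This opens no tower, since each $b(Q)$ in $\mathcal L$ now points to her $b(P)$.

In round $t+2$, before the block of $I'$, the sender of $Q_L$ switches off (A). At the preceding turn, $b(P_L)$ stays off (A). Now $L$ is at rest with value $0$, all other latches are unchanged, and $I'$ is ready. ∎

### 3.8 Size Analysis

*Proof of Lemma 2.* We use $m=2N$ towers. If $C$ is large, then $\alpha n\ge C$ implies $\lambda\ge\rho D$. By Lemma 3(a), whose proof uses only this part of (1), a tower has at most $C'\sqrt{\alpha n}$ nodes, where $C'$ depends only on $\bar\alpha$ and $\beta$. Since $N\le\sqrt{n/(C\alpha)}$, the hub and the towers together have at most $1+2C'n/\sqrt C$ nodes. As $n\ge C/\bar\alpha$, this is at most $\min\{1/4,\,1-1/\beta\}\cdot n$ for large $C$. So (1) holds. The instance can clearly be written down in polynomial time.

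By Lemmas 6 and 7, the prescribed strategies execute the program and all turns are admissible. By Lemma 5 they form a forced run in which each change gains at least $3\alpha/4$.

A profile of this run is not an equilibrium if a change is still to come, since the next change is a strict improvement from that very profile. Every executed instruction causes changes, and the $K$-th one fires no earlier than in round $K+1$. If the program halts, all units come to rest. Then every player's current strategy is a best response, so the profile is an equilibrium. In it, $b(P_L)$ owns an edge exactly if $L$ has value $1$. ∎

## 4 Random Attack Adversary

The two adversaries agree whenever all vulnerable regions are singletons. The construction therefore needs no change, and only Lemma 4 must be proved again.

*Proof of Lemma 4 for random attack.* The arguments for strategies with immunization, including part (b), involve only singleton regions and carry over.

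For the rest of (a), let $p$ be and stay vulnerable, and replace each vulnerable partner $v$ by $w(v)$. The attacked player is uniform in $\mathcal U$ both before and after the replacement, and afterwards only the attacked player is destroyed. If $p$ and $v$ both survived an attack before, they now survive it and are joined through $w(v)$. So the component of $p$ does not shrink under any attack.

For (c), the region of $p$ contains her $e$ leaves, so she is destroyed with probability at least $(e+1)/n$. Her utility is at most $n\,(1-(e+1)/n)=n-e-1$. ∎

## 5 Conclusion

In the model of Goyal et al., each step of the best response dynamics takes polynomial time. Nevertheless, identical players who move in a fixed order and break ties in favor of former partners can carry out any polynomial space computation. Thus no polynomial bound on converging runs holds for all initial networks, orders and tie-breaking rules, and predicting loyal runs is PSPACE-hard.

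**Future Work.** Our construction needs loyalty, or a small surcharge on new partners, to direct a purchase when many partners are equally good. We do not know whether an exponential lower bound holds for every tie-breaking rule, or whether some rule guarantees fast convergence. Random orders, prices $\beta\le1$ and the maximum disruption adversary are not covered by our proofs. It is also open whether the exponent $\sqrt n$ is optimal for constant prices.
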